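# Composite Anonymous Delay Is Equivalent to Gaussian Noise on Batch Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the cost of composite anonymous delay in stochastic bandits with an arbitrary finite action set and an arbitrary class of reward functions. We consider the three delay models of Pedramfar and Aggarwal: stochastic independent, stochastic conditionally independent, and bounded adversarial. Let $T$ be the horizon and $\nu$ the delay parameter, and suppose that mean rewards are bounded away from zero. For $\nu\ge\sqrt T$, all three models have the same minimax regret up to powers of $\log T$. It is the regret of a game without delay, in which the agent plays batches of actions and sees each batch's total mean reward plus $N(0,\nu^2)$ noise. The threshold $\sqrt T$ is sharp. For each smaller $\nu$, some problem has regret $\tilde O(T^{4/5}\nu^{2/5})$ under independent delay and $\Omega(T)$ in the other two models. For monotone submodular bandits that select $k$ of $n$ arms, the models agree for every $\nu$. For fixed $\alpha<1-1/e$ and $n/k$ above a constant, their minimax $\alpha$-regret, counting only rounds below the benchmark, is $\tilde\Theta(\min\{T,\,nk+n\sqrt k\,\nu\})$.

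**Impact Statement.** A decision maker who sees only aggregate returns can rarely check how those returns are delayed. These results identify when the choice of delay model affects what can be learned. For long delays, they reduce both algorithm design and lower bounds to one model that has no delay.

## I. Introduction

Under composite anonymous feedback, the reward of an action arrives in pieces. In each round the agent sees only the sum of the pieces that are due. Pedramfar and Aggarwal [1] studied this feedback for combinatorial bandits under three delay models, all of which may vary over time. They proved $(1-1/e)$-regret $\tilde O(T^{2/3}+T^{1/3}\nu)$, with an extra factor $nk$ for conditionally independent delay.

Their work raises three questions. They observe that their stochastic and adversarial results do not imply one another: do the models really differ in difficulty? They point out that the known algorithms rely on repetition: is some form of repetition optimal for every problem? They also leave lower bounds open: what does the delay actually cost?

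Our contributions are as follows.

**1.** For $\nu\ge\sqrt T$, and under a floor condition on the mean rewards, each of the three models is equivalent to a Gaussian batch game (Theorem 1). The reductions lose only powers of $\log T$. They have no dependence on the number of actions or on the reward class. In particular, an adaptive adversary does essentially no more harm than a delay schedule fixed in advance.

**2.** One wrapper, applied to an optimal batch strategy, is nearly optimal in this range for every problem (Algorithm 1). It repeats a list of actions for a random number of times. Its stopping rule turns adversarial error into exactly Gaussian noise.

**3.** Below $\sqrt T$, the models can differ by a factor $\tilde\Omega((T/\nu^2)^{1/5})$ (Theorem 2). Even one round of adversarial delay can turn sublinear regret into linear regret.

**4.** For monotone submodular bandits and each fixed $\alpha<1-1/e$, we determine the minimax regret in $n$, $k$, $\nu$ and $T$, up to logarithms (Theorem 3). About $nk+n\sqrt k\,\nu$ rounds are necessary and sufficient in all three models. By comparison, the bounds of [1] become nontrivial at $T\approx nk^3+nk^{3/2}\nu^{3/2}$, and at $T\approx n^4k^6+n^{5/2}k^3\nu^{3/2}$ for conditionally independent delay.

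Appendix A discusses earlier results and the origins of the tools used here.

## II. Problem Statement

A problem consists of a finite action set $\mathcal S$, a class $\mathcal F$ of functions $\mathcal S\to[0,1]$, and a factor $\alpha\in(0,1]$. The environment picks $f\in\mathcal F$ and i.i.d. random functions $F_t:\mathcal S\to[0,1]$ with mean $f$. In round $t$ the agent plays $S_t$ and earns $r_t=F_t(S_t)$. A distribution $\Delta_t$ on $\{0,1,\dots\}$ spreads this reward over time, and the agent observes
$$X_t=\sum_{s\le t}r_s\,\Delta_s(t-s).$$
With $f^*=\max_{S\in\mathcal S}f(S)$, define
$$\mathcal R_\alpha=\sum_{t\le T}\big(\alpha f^*-f(S_t)\big),\qquad \mathcal R^+_\alpha=\sum_{t\le T}\big(\alpha f^*-f(S_t)\big)_+ .$$
The first is the regret used in [1]. The second dominates it and cannot be negative. For $\alpha=1$, both are the usual pseudo-regret.

The agent knows $T\ge3$ and an integer $\nu\ge1$. Its random bits are private.

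### A. Stochastic Independent Delay (IND)

The $\Delta_t$ are independent of one another, of the rewards, and of the agent's random bits. They have an *upper tail bound* $\tau$ of mean at most $\nu$. This means that $\tau$ is a distribution with $\mathbb E\,\Delta_t(\{x\ge j\})\le\tau(\{x\ge j\})$ for all $t$ and $j$. Independence always means mutual independence, which the Bernstein arguments in [1] also use.

### B. Stochastic Conditionally Independent Delay (CI)

Here $\Delta_t=\Delta_{t,S_t}$, and the families $(F_t(S),\Delta_{t,S})_{S\in\mathcal S}$ are independent over $t$. All $\Delta_{t,S}$ share an upper tail bound of mean at most $\nu$. The delay may depend on the current reward, as in examples (D4) and (D5) of [1].

### C. Bounded Adversarial Delay (ADV)

The environment chooses $\Delta_t$ supported on $\{0,\dots,\nu\}$. It knows the history up to and including $S_t$ and $r_t$.

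For each model $M$, let $V_M(T,\nu)$ be the infimum over agents of the supremum over environments of $\mathbb E\,\mathcal R^+_\alpha$.

### D. The Gaussian Batch Game

The agent adaptively submits nonempty lists of actions, of any lengths, until it has made $T$ plays in total. After a list $(S_1,\dots,S_m)$ it immediately observes the single number
$$f(S_1)+\dots+f(S_m)+\sigma\xi,$$
where $\xi$ is a fresh standard normal variable. Let $G(T,\sigma)$ be the minimax value of $\mathbb E\,\mathcal R_\alpha^+$ in this game.

## III. Regret Analysis with Delayed Feedback

Call an action *null* if every $f\in\mathcal F$ vanishes on it.

**Assumption 1.** There is $c\in(0,1]$ such that $f(S)\ge c$ for every $f\in\mathcal F$ and every non-null $S$. In the model ADV, there is no null action.

A constant background reward, such as sales that occur under any advertisement, ensures this condition.

**Theorem 1 (Equivalence).** *Let $\nu\ge\sqrt T$ and $M\in\{\mathrm{IND},\mathrm{CI},\mathrm{ADV}\}$. Every problem satisfying Assumption 1 has*
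$$\frac{G(T,\nu)}{C\log^{7/2}T}-1\;\le\;V_M(T,\nu)\;\le\;C\log^{3/2}T\cdot G(T,\nu)+2,$$
*where $C$ depends only on $c$. The upper bound holds without Assumption 1, with an absolute constant.*

Throughout, put
$$J=\lceil\log_2T\rceil+1,\qquad b=2\nu+\lceil2\log T\rceil,\qquad W=b+2\sqrt{T\log T},\qquad Z=3\sqrt{\log T}.$$

**Algorithm 1 (Dithered repetition).** Run a strategy for the batch game with $\sigma=\nu$, and stop at time $T$. Answer each list that it submits as follows.

1. Let $\chi$ be the length of a standard normal vector in $\mathbb R^3$. Put $h=2\nu\chi$, and let $\Gamma$ be a uniformly random translate of $h\mathbb Z$.
2. For $i=0,1,\dots$, play the list $2^i$ times and divide the sum of the observations by $2^i$. Let $I_i$ be the closed interval of radius $W2^{-i}$ around the result.
3. At the first $i$ with $I_i\cap\Gamma=\emptyset$, return the first point of $\Gamma$ to the right of $I_i$, minus $h/2$.

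*Proof outline.* The full proof is in Appendix C. While the intervals contain the true total, the answer depends only on that total and on the grid. The environment can affect when the answer arrives, but it cannot affect its value. The answer is exactly Gaussian, and stage $i$ is reached with probability $\tilde O(2^{-i})$.

For the lower bound, we release rewards along a dyadic tree of time intervals and withhold a random fraction at each node. This schedule is independent of the actions. The same stopping rule, now run inside the batch game, reproduces its observations. ∎

**Theorem 2 (The threshold is sharp).** *For all sufficiently large $T$ and every $1\le\nu\le\sqrt T$, there is a problem with $\alpha=1$ and means in $[3/8,3/4]$ such that*
$$V_{\mathrm{IND}}(T,\nu)=O\big(T^{4/5}\nu^{2/5}\log^6T\big),\qquad \min\{V_{\mathrm{CI}}(T,\nu),V_{\mathrm{ADV}}(T,\nu)\}\ge T/16 .$$

*Proof outline.* The full proof is in Appendix D. The agent must find a sign vector that is slightly correlated with a hidden vector. Under independent delay, it can add up faint evidence about many coordinates. An action-dependent delay can average this evidence over a long window, because it needs to postpone only a tiny part of each reward. ∎

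Thus for every fixed $\eta>0$, the three models fail to be equivalent at $\nu=T^{1/2-\eta}$.

## IV. Monotone Submodular Bandits

Let $|\Omega|=n$ and $\mathcal S=\{S\subseteq\Omega:|S|\le k\}$. Let $\mathcal F$ consist of the restrictions to $\mathcal S$ of monotone submodular functions $2^\Omega\to[0,1]$. The *normalized* class also requires $f(\emptyset)=0$. Define
$$H=\begin{cases}nk+n\nu&\text{for the normalized class under ADV},\\ nk+n\sqrt k\,\nu&\text{for the other five combinations of class and model.}\end{cases}$$
In this section, tildes hide powers of $\log(nT)$ and constants depending on $\alpha$.

**Theorem 3.** *The following hold for both classes, all three models and every $\nu\ge1$.*

*(a) For each fixed $\alpha<1-1/e$, some agent has $\mathbb E\,\mathcal R_\alpha\le\mathbb E\,\mathcal R^+_\alpha=\tilde O(H)$.*

*(b) For each $\alpha\in(0,1]$ there is $C$ with the following property. If $n\ge Ck$ and $C\le T\le H/(C\log^{9/2}(nT))$, then every agent has $\mathbb E\,\mathcal R_\alpha\ge\alpha T/3$ in some environment.*

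*Consequently, $V_M(T,\nu)=\tilde\Theta(\min\{T,H\})$ for $\alpha<1-1/e$ and $n\ge Ck$.*

*Proof outline.* The full proofs are in Appendices E and F. A random stopping time gives nearly unbiased measurements under any of the delay models. From $\tilde O(n)$ measurements with noise of order $1/\sqrt k$, we recover all marginal gains to accuracy of order $1/k$. A polylogarithmic number of such gradient estimates suffices.

For the lower bound, we hide $k$ good arms among arms with small Gaussian weights. We bound the information available in the batch game and apply the reduction behind Theorem 1. ∎

**Remark 1.** Null actions cannot be allowed for ADV in Theorem 1. For the normalized class with $\nu\ge n\sqrt k$ and $T\approx n\sqrt k\,\nu$, the model ADV is easier than the stochastic models by a factor $\tilde\Theta(\sqrt k)$.

**Remark 2.** At $\alpha=1-1/e$, part (b) still applies, and Appendix E gives the upper bound $\tilde O(nk^5+nk^3\nu)$. We do not determine the optimal powers of $k$ at this endpoint.

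## V. Conclusion

Under a floor condition, composite anonymous delay of size $\nu\ge\sqrt T$ costs the same as Gaussian noise of size $\nu$ on each batch total, up to logarithms. This holds for every reward class and all three delay models. Shorter delays separate the models in general, but they do not separate them for monotone submodular rewards at factors below $1-1/e$. Our lower bounds use the freedom, introduced in [1], to vary the delay over time. They do not address stationary delay laws, and our algorithms need to know $\nu$.

## Appendix A. Other Related Works

### A. Combinatorial Submodular Bandits

Without delay, [8] obtains $(1-1/e)$-regret $\tilde O(k\sqrt{nT})$ from exact values. With noisy values, [9] obtains $O(\min\{(nk)^{1/3}T^{2/3},nk^3\})$, as well as horizon-free bounds at smaller factors. We claim no novelty for horizon independence or for the delay-free term $nk$. The new part of Theorem 3 is the tight delay term.

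The lower bounds of [10] concern a greedy benchmark without delay. The $\tilde\Omega(n)$ bound of [11] concerns exact value queries. Our lower bound must also handle arbitrary mixtures of sets and a price for precision.

### B. Bandits with Delayed Rewards

Upper bounds for stochastic multi-armed bandits with anonymous feedback appear in [2], [3] and [4]. The closest general results are the one-way reductions of [1], from robust offline algorithms, and of [5] and [6], from adversarial bandit algorithms. For adversarial losses, [5] and [6] together separate oblivious from adaptive delay. For non-anonymous linear bandits, [7] separates loss-dependent from loss-independent delay. We know of no earlier two-way reduction for arbitrary stochastic reward classes.

### C. Techniques

Subtractive dithering, and its use with a random step to produce Gaussian noise, are known in channel simulation; see [12] and its references. Random grids also make statistical estimates reproducible [13]. Refining an interval until a random comparison is settled is a classical sampling device [14].

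Our dyadic schedule is inspired by the tree mechanism [15] and the multiscale walk of [16]. Theorem 2 adapts the approximate index function of [17]. Appendix E uses the estimator of [18], Pisier's method of extracting a linear part from noise operators [19], and threshold updates in the style of [20] and [21]. Hiding a signal in a Gaussian background is standard in sparse recovery [22].

## Appendix B. Lemmas Used in the Proofs

The *backlog* is $B_t=\sum_{s\le t}(r_s-X_s)$. It satisfies
$$X_t=r_t+B_{t-1}-B_t,\qquad 0\le B_t\le\bar B_t:=\sum_{s\le t}\Delta_s(\{x>t-s\}).$$
The first lemma is a martingale version of an estimate in [1].

**Lemma 1.** *In each model, $\mathbb P(\max_{t\le T}\bar B_t>b)\le1/T$.*

*Proof.* Under ADV, $\bar B_t\le\nu$. In the other models, fix $t$. The $s$-th summand lies in $[0,1]$. Given $S_s$ and all earlier rounds, its mean is at most $\tau(\{x>t-s\})$. These bounds sum to at most $\nu$. Since $e^y\le1+(e-1)y$ on $[0,1]$, we get $\mathbb Ee^{\bar B_t}\le e^{2\nu}$. Markov's inequality and a union bound finish the proof. ∎

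For a grid $\Gamma$, let $\lceil\mu\rceil_\Gamma$ be its least point that is at least $\mu$.

**Lemma 2 (Dithered stopping).** *Fix $\mu\in\mathbb R$ and $h,w>0$. Let $\Gamma$ be a uniform translate of $h\mathbb Z$. Suppose that stage $i=0,1,\dots$ costs $2^i$ and supplies a closed interval $I_i\ni\mu$ of length at most $w2^{-i}$, which is otherwise arbitrary. Stop when $I_i\cap\Gamma=\emptyset$, and output the next grid point to the right.*

*(a) The output is $\lceil\mu\rceil_\Gamma$, which is uniform on $[\mu,\mu+h)$.*

*(b) Stage $i\ge1$ is reached only if $\operatorname{dist}(\mu,\Gamma)\le w2^{1-i}$. This event has probability at most $4w2^{-i}/h$.*

*(c) The cost of stages $0,\dots,j$ is bounded by a function of $(\mu,\Gamma)$ whose mean is at most $1+4jw/h$.*

*Proof.* All points of an interval that misses $\Gamma$ round up to the same grid point, which gives (a). If stage $i$ is reached, then $I_{i-1}$ contains both $\mu$ and a grid point, which gives (b). For (c), use the function $1+\sum_{i=1}^j2^i\,\mathbf 1\{\operatorname{dist}(\mu,\Gamma)\le w2^{1-i}\}$. ∎

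**Lemma 3.** *Suppose an environment always has $r_t\ge c>0$ and $B_t\le c\nu$, and let $X_t$ be its observations. Then some ADV environment with parameter $\nu$, given the same actions and rewards, shows $0$ at times $t<\nu$, shows $c\nu$ at time $\nu$, and shows $X_{t-\nu}$ at times $t>\nu$.*

*Proof.* Put $A_t=\sum_{s\le t}r_s$. Put $Y_{-1}=0$, and $Y_u=c\nu+\sum_{s\le u}X_s$ for $u\ge0$. Then $A_u\le Y_u\le A_u+c\nu$. Out of the reward $r_t$, deliver at time $u+\nu$ an amount equal to the length of
$$(A_{t-1},A_t]\cap(Y_{u-1},Y_u].$$
Since $Y_t\ge A_t$, the indices $u\le t$ account for all of $r_t$. The split is therefore known at time $t$.

A nonempty intersection requires $A_{t-1}<A_u+c\nu$, which forces $t-u\le\nu$. Hence the lag $u+\nu-t$ lies in $\{0,\dots,\nu\}$. Finally, $A_{u+\nu}\ge Y_u$, so the total delivered at time $u+\nu$ is $Y_u-Y_{u-1}$. ∎

An agent facing the first environment can therefore simulate any agent facing the second.

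## Appendix C. Proof of Theorem 1

### A. From the Batch Game to Delayed Feedback

By the maximal Azuma–Hoeffding inequality, all partial sums of $r_t-f(S_t)$ have absolute value at most $\sqrt{T\log T}$, except with probability $2T^{-2}$. Together with Lemma 1, this gives an event $\mathcal E$ of probability at least $1-2/T$ on which
$$\Big|\sum_{t\in I}\big(X_t-f(S_t)\big)\Big|\le W\quad\text{for every interval }I\subseteq[1,T].$$

Define an *ideal run* of the batch strategy, using the same random bits and grids as Algorithm 1. In this run, a list with total mean $\mu$ receives the answer $\lceil\mu\rceil_\Gamma-h/2$. By Lemma 2(a), the answer equals $\mu+\nu\chi U$, where $U$ is uniform on $[-1,1]$ and independent of $\chi$ and the past. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so $\chi U\sim N(0,1)$. The ideal run therefore has exactly the law of the batch game.

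On $\mathcal E$, every completed stage meets the hypothesis of Lemma 2 with $w=2W$. The real run then follows an initial segment of the ideal run. It reaches time $T$ by the end of the ideal run, because each list is played at least once. No stage beyond $J$ is started.

By Lemma 2(c), the number of repetitions of each list is bounded by a variable determined by the ideal run. Since $\mathbb E\chi^{-1}=\sqrt{2/\pi}<1$, its mean given the earlier ideal history is at most $1+4JW/\nu$. The summands of $\mathcal R^+_\alpha$ lie in $[0,1]$, so
$$V_M(T,\nu)\le(1+4JW/\nu)\,G(T,\nu)+2 .$$
For $\nu\ge\sqrt T$ we have $W/\nu=O(\sqrt{\log T})$. This proves the upper bound.

### B. From Delayed Feedback to the Batch Game

The next lemma does not require $\nu\ge\sqrt T$.

**Lemma 4.** *Suppose that Assumption 1 holds for the model $M$, that $T$ is sufficiently large in terms of $c$, and that $\nu\ge3J/c$. For every agent $\mathsf A$ there is a batch agent $\mathsf B$, with noise level $\nu$ and no limit on its number of plays, that has the following property.*

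*For each $f\in\mathcal F$, the run of $\mathsf B$ can be coupled with a run $S_1,\dots,S_T$ of $\mathsf A$ in a randomly chosen environment of model $M$ with mean $f$. On an event $\mathcal G$ of probability at least $1-1/T$, the agent $\mathsf B$ computes and plays each of $S_1,\dots,S_T$. Moreover, let $\ell\ge0$ be any cost on $\mathcal S$ that takes its maximum at every null action. Then*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\cdot(\text{total cost of the plays of }\mathsf B)\big]\le K\,\mathbb E\sum_{t\le T}\ell(S_t),\qquad K=O(c^{-2}\log^{7/2}T).$$

*Proof.* **The environment.** Rewards are deterministic. Put $m_0=\lfloor c\nu/(2J+1)\rfloor$, so that $m_0\ge\max\{1,c\nu/(6J)\}$. For $0\le l\le J$, partition time into consecutive *blocks of level $l$*, each of length $m_02^l$. A block of positive level has two children at the level below.

For a block $P$ of level $l<J$, let
$$\lambda_P=\exp(-2^{-l}u_P),$$
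where the $u_P$ are independent and uniform on $[1,2]$. At level $J$, let $\lambda_P=1$.

Let $P_0\subset\dots\subset P_J$ be the blocks containing round $s$. The numbers $\lambda_{P_l}$ are nondecreasing in $l$. Deliver the fraction $\lambda_{P_l}-\lambda_{P_{l-1}}$ of $r_s$ in the last round of $P_l$, where $\lambda_{P_{-1}}=0$.

For $j\ge m_02^l$ we have $\Delta_s(\{x\ge j\})\le1-\lambda_{P_l}\le2^{1-l}$. For $j\ge m_02^J$ this tail is zero. Hence there is an upper tail bound of mean at most
$$m_0+\sum_{l<J}m_02^l\,2^{1-l}=m_0(2J+1)\le c\nu .$$
For each value of $(u_P)$ the schedule is deterministic, so it belongs to IND and to CI. Its backlog is at most $c\nu$. For ADV we pass it through Lemma 3. In every case, it suffices to simulate the observations $X_t$ of this schedule.

Put $\mu_P=\sum_{s\in P}f(S_s)$ and $Y_P=\lambda_P\mu_P$. Then
$$X_t=\sum_{P\text{ ending at }t}\Big(Y_P-\sum_{P'\text{ child of }P}Y_{P'}\Big).$$
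So it suffices to generate $Y_P$ when $P$ ends. At most $2T$ blocks end by time $T$, and all have level below $J$.

**The simulation.** The agent $\mathsf B$ runs $\mathsf A$ and plays each of its actions once, ignoring the response. Suppose that a block $P$ of level $l$ ends and contains $m'$ non-null plays. If $m'=0$, then $Y_P=0$.

Otherwise put $g=\lceil|P|/m'\rceil$, and apply Lemma 2 to $\log\mu_P$ with $h=2^{-l}$. Stage $i$ submits a single list made of $2^ig$ copies of the non-null plays of $P$. If its noise satisfies $|\xi|\le Z$, the response locates $\mu_P$ within $Z\nu/(2^ig)$. Intersect this interval with $[cm',\infty)$ and take logarithms. The resulting interval has length at most $w2^{-i}$, where
$$w=\frac{2Z\nu}{c|P|},\qquad\frac wh=\frac{2Z\nu}{cm_0}\le\frac{12ZJ}{c^2}.$$
Set $\log Y_P=\lceil\log\mu_P\rceil_\Gamma-2h$. The agent aborts if an interval is empty or if a stage beyond $4J$ is needed.

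Consider the ideal run that always uses this formula for $Y_P$. Given the past, $\log(Y_P/\mu_P)$ is uniform on $[-2h,-h)$. This is the law of $\log\lambda_P$, and $\lambda_P$ has no effect before $P$ ends. The ideal run is therefore a run of $\mathsf A$ against the random schedule.

Let $\mathcal G$ be the event that every noise used in a stage satisfies $|\xi|\le Z$ and that $\mathsf B$ does not abort. On $\mathcal G$ the simulation agrees with the ideal run. By the Gaussian tail bound and Lemma 2(b),
$$\mathbb P(\mathcal G^c)\le2T\big((4J+1)T^{-9/2}+12ZJc^{-2}T^{-4}\big)\le1/T .$$

**The cost.** We have $g\le2|P|/m'$, and null actions have maximal cost. So $g$ copies of the non-null plays of $P$ cost at most $2\sum_{s\in P}\ell(S_s)$. Each round lies in $J$ blocks of level below $J$. Lemma 2(c) now gives the claim with
$$K=1+2J\big(1+16J\cdot12ZJ/c^2\big).\qquad∎$$

To finish the proof of Theorem 1, take $\ell(S)=(\alpha f^*-f(S))_+$. Stop $\mathsf B$ after $T$ plays, and complete an aborted run arbitrarily. This gives $G(T,\nu)\le K\,V_M(T,\nu)+1$. When $\nu\ge\sqrt T$, the hypotheses of Lemma 4 fail only for $T$ bounded in terms of $c$. In that case $G\le T$ suffices, after enlarging $C$. ∎

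## Appendix D. Proof of Theorem 2

Put
$$N=\big\lceil(T/\nu^2)^{4/5}\log^4T\big\rceil,\qquad\theta=4\sqrt{N\log T},\qquad\delta=\frac{100\log T}{b\sqrt N}.$$
For large $T$ we have $N\le T$, $b\ge16$ and $b\delta Z\le1$.

Call $z\in\mathbb R^N$ *admissible* if $\|z\|_\infty\le Z$ and $N/2\le\|z\|_2^2\le2N$. The class $\mathcal F$ is indexed by the admissible vectors. There are two kinds of action.

- A *probe* $(i,s)\in[N]\times\{\pm1\}$ has mean $1/2+\delta sz_i\in[3/8,5/8]$.
- A *guess* $y\in\{\pm1\}^N$ is *good* if $\langle y,z\rangle\ge\theta$. Its mean is $3/4$ if it is good and $1/2$ otherwise.

A good guess exists because $\|z\|_1\ge N/(2Z)\ge\theta$. Every action other than a good guess loses at least $1/8$.

### A. Independent Delay

Let $m=b^2$. We prove that the regret is at most $Nm+2$, which is $O(T^{4/5}\nu^{2/5}\log^6T)$. We may assume $Nm<T$. Condition on a delay sequence with $\max_{t\le T}\bar B_t\le b$. This excludes probability at most $1/T$ and does not change the law of the rewards.

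For $i=1,\dots,N$, draw a uniform sign $s_i$ and play $(i,s_i)$ for $m$ rounds. Let $U_i$ be the sum of the observations minus $m/2$. Then
$$U_i=D_i+\sum_t\omega_tr_t-m/2,$$
where the sum is over these $m$ rounds. The inflow $D_i\in[0,b]$ is determined before $s_i$ is drawn. The weights $\omega_t\in[0,1]$ are fixed, and $\sum_t\omega_t\ge m-b\ge m/2$. Therefore
$$\mathbb E[s_iU_i\mid\text{past}]=\delta z_i\sum_t\omega_t .$$

Put $W'=3b\sqrt{\log T}$. We always have $|U_i|\le m$. By Hoeffding's inequality and $m\delta Z\le b$, we have $|U_i|\le W'$ except with conditional probability $2T^{-2}$.

Draw $y_i\in\{\pm1\}$ with mean $s_iU_i/W'$, clipped to $[-1,1]$. Clipping changes its mean given the past by at most $1/T$. Hence
$$\sum_iz_i\,\mathbb E[y_i\mid\text{past}]\ge\frac{\delta m}{2W'}\cdot\frac N2-\frac{NZ}T\ge6\sqrt{N\log T}.$$
By Azuma–Hoeffding and $\|z\|_2^2\le2N$, the sum $\langle y,z\rangle$ falls more than $2\sqrt{N\log T}$ below the left side with probability at most $1/T$. So $y$ is good with probability at least $1-1/T$. The agent plays $y$ in all remaining rounds.

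### B. Conditionally Independent and Adversarial Delay

Let $\varsigma=1/(8Z)$. The reward is its mean plus a noise $\eta_t\sim N(0,\varsigma^2)$ clipped to $[-1/8,1/8]$. Thus $r_t\in[1/4,7/8]$.

Divide time into blocks of length $L=\lfloor\nu/(16\delta Z)\rfloor\ge\nu/(32\delta Z)$. Let $e_t=\delta sz_i$ if $S_t$ is the probe $(i,s)$, and let $e_t=0$ for a guess. The environment withholds the amount $e_t+\delta Z\in[0,2\delta Z]$ and spreads it evenly over the next block. It delivers the rest of $r_t$ immediately.

The withheld fraction is at most $8\delta Z$, and its lag is below $2L$. This is therefore a CI environment with parameter $\nu$. Its backlog is at most $4\delta ZL\le\nu/4$. By Lemma 3 with $c=1/4$, a lower bound for this environment also holds under ADV.

Fix an agent and its random bits. Consider an ideal experiment in which $z\sim N(0,I_N)$, the noise is not clipped, and every guess has mean $1/2$. Its observations are
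$$X_t=c_t+\langle a_t,z\rangle+\eta_t,$$
where the $c_t$ are known constants. The vector $a_t$ is zero in the first block. On each later block it is constant, is determined by the actions of the preceding block, and satisfies $\|a_t\|_1\le\delta$.

The posterior of $z$ after $t$ rounds is Gaussian with covariance at most $I$. Its mean $\hat z_t$ satisfies the normal equations
$$\hat z_t=\varsigma^{-2}\sum_{s\le t}a_s\big(X_s-c_s-\langle a_s,\hat z_t\rangle\big)=\varsigma^{-2}\,\mathbb E\Big[\sum_{s\le t}a_s\eta_s\;\Big|\;X_1,\dots,X_t\Big].$$
Apply Jensen's inequality and group the sum by blocks. Using $b\ge\nu$ and the definition of $N$, we get
$$\mathbb E\|\hat z_T\|_1\le\varsigma^{-2}\cdot\frac TL\cdot\delta\varsigma\sqrt L=O\Big(\frac{T\log^{9/4}T}{\nu^2N^{3/4}}\Big)=O\big(\theta\log^{-13/4}T\big).$$
The process $\|\hat z_t\|_1$ is a submartingale. By Doob's inequality, it stays below $\theta/2$ with probability $1-o(1)$.

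For a guess $y$ made in round $t$, the conditional probability that $\langle y,z-\hat z_{t-1}\rangle\ge\theta/2$ is at most $e^{-\theta^2/(8N)}=T^{-2}$. So with probability $1-o(1)$, the ideal experiment contains no good guess.

Also with probability $1-o(1)$, the vector $z$ is admissible and $|\eta_t|\le1/8$ for all $t\le T$. When all these events hold, the real and ideal runs coincide and the regret is at least $T/8$. Hence some admissible $z$ gives expected regret at least $T/16$. ∎

## Appendix E. Proof of Theorem 3(a)

Fix $\epsilon=\min\{1/100,(1-1/e-\alpha)/54\}$ and put $\Lambda=\log(nT)$. A quantity is *negligible* if it can be made smaller than any fixed power of $1/(nT)$ by enlarging the constants in the algorithm.

We analyze the algorithm in a modified game. Up to time $T$, the backlog in $X_t=r_t+B_{t-1}-B_t$ is replaced by its minimum with $b$. After time $T$, the game continues with the backlog kept in $[0,b]$. Under ADV we simply continue the game itself. By Lemma 1, the modification changes the expected regret up to time $T$ by at most $1$.

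The algorithm works in phases. Each phase has a guess $v\in[1/T,1]$, and until Subsection D we assume $f^*\le v$. Put $\gamma=\epsilon v/k$.

### A. Nearly Unbiased Measurements

**Lemma 5.** *Let $\pi$ be a distribution on $\mathcal S$, let $\mu=\mathbb E_{S\sim\pi}f(S)$, and let $s\in(0,1]$. The agent can compute $Y$ such that, given the past, $\mathbb E(Y-\mu)^2\le s^2$ and $|\mathbb EY-\mu|$ is negligible. The expected number of rounds is $\tilde O(v/s^2+\nu/s)$. For the normalized class under ADV, it is $O(v/s^2+\nu)$.*

We call $Y$ a *measurement of $\pi$ with accuracy $s$*.

*Proof.* Take $j=\Theta(\Lambda)$ and $m=\lceil8jb/s+64j^2v/s^2\rceil$. Privately draw $N\in\{0,\dots,j\}$ with $\mathbb P(N\ge l)=2^{-l}$. Play independent samples from $\pi$ for $2^Nm$ rounds, which is at most $(j+1)m$ rounds in expectation. Let $\hat\mu_l$ be the average of the first $2^lm$ observations, and put
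$$Y=\hat\mu_0+\sum_{l=1}^N2^l(\hat\mu_l-\hat\mu_{l-1}).$$

For the analysis, define all $\hat\mu_l$ on the run that continues for $2^jm$ rounds. The environment does not see $N$, so this run is independent of $N$. Thus $\mathbb EY=\mathbb E\hat\mu_j$, which is within $b/(2^jm)\le2^{-j}$ of $\mu$.

Each reward has variance at most $\mu\le v$. With $e_0=b/m+\sqrt{v/m}$, this gives $\|\hat\mu_l-\mu\|_2\le2^{-l/2}e_0$. By Minkowski's inequality,
$$\|Y-\mu\|_2\le e_0+\sum_{l=1}^j2^{l/2}\|\hat\mu_l-\hat\mu_{l-1}\|_2\le4je_0\le s .$$

For the normalized class under ADV, the empty set has reward zero. Play it for $\nu$ rounds before and after $\lceil v/s^2\rceil$ samples from $\pi$. This reveals the exact sum of their rewards, and we return their average. ∎

By Chebyshev's and Azuma's inequalities, the median of $O(\Lambda)$ measurements is within $3s$ of $\mu$, except with negligible probability.

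### B. Estimating a Gradient

For $x\in\mathbb R_+^\Omega$, let $S_x$ contain each $i$ independently with probability $1-e^{-x_i}$. Put $F(x)=\mathbb Ef(S_x)$. Then
$$\partial_iF(x)=\mathbb E\big[f(S_x\cup\{i\})-f(S_x)\big].$$
This derivative lies in $[0,v]$ and is nonincreasing in $x$. Submodularity and concavity along rays give
$$f^*\le F(x)+k\max_i\partial_iF(x),\qquad F((1+\epsilon)x)\le(1+\epsilon)F(x).\tag{1}$$

In this subsection, assume $k\ge C_1\Lambda$ for a large constant $C_1$. If $\|x\|_1\le(1-\epsilon)k$, then $\mathbb P(|S_x|>k)\le e^{-\epsilon^2k/2}$ is negligible. Put $p=\epsilon k/n$.

**Lemma 6.** *Suppose $y\ge p\mathbf 1$ and $\|y\|_1\le(1-\epsilon)k$. Then $\tilde O(n)$ measurements with accuracy $\tilde\Omega(v/\sqrt k)$ determine every $\partial_iF(y)$ within $\gamma$, except with negligible probability.*

*Proof.* Let $q=1-e^{-p}$, and let $R$ contain each element independently with probability $q$. Define
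$$\phi(R)=\mathbb E\big[f(R\cup S_{y-p\mathbf 1})\mid R\big],\qquad\chi_i(R)=\frac{\mathbf 1\{i\in R\}-q}{\sqrt{q(1-q)}} .$$
The products $\chi_U=\prod_{i\in U}\chi_i$ form an orthonormal basis. Write $\phi=\sum_U\hat\phi(U)\chi_U$. Both $\hat\phi(\{i\})$ and $\partial_iF(y)$ are multiples of $\mathbb E[\phi(R\cup\{i\})-\phi(R\setminus\{i\})]$, with factors $\sqrt{q(1-q)}$ and $1-q$ respectively. Hence
$$\theta_i:=\hat\phi(\{i\})=\sqrt{e^p-1}\;\partial_iF(y).\tag{2}$$

**Isolating the linear part.** Given $R$ and $\rho\in[0,1]$, keep each coordinate of $R$ with probability $\rho$ and resample it otherwise. Take the union of the result with a fresh $S_{y-p\mathbf 1}$. The mean of $f$ on this random set is
$$T_\rho\phi(R)=\sum_U\rho^{|U|}\hat\phi(U)\chi_U(R).$$
Let $\pi(R,\rho)$ be the law of this set, with sets larger than $k$ replaced by $\emptyset$. Averaged over $R$, the set before replacement is distributed as $S_y$. So the replacement changes the mean by an amount that is negligible in $L^2$ over $R$.

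Take $D=\Theta(\Lambda)$ and the nodes $\rho_l=(1-\cos(l\pi/D))/4\in[0,1/2]$ for $0\le l\le D$. Let $c_l$ be the derivative at $0$ of the $l$-th Lagrange basis polynomial. Then $\sum_lc_lP(\rho_l)=P'(0)$ for every polynomial $P$ of degree at most $D$.

The sign of $c_l$ is $(-1)^{l+1}$. Applying the identity to the degree-$D$ Chebyshev polynomial evaluated at $1-4\rho$ gives $\sum_l|c_l|=4D^2$. Thus $\sum_lc_l\rho_l^d$ equals $\mathbf 1\{d=1\}$ for $d\le D$, and has absolute value at most $4D^22^{-D}$ for $d>D$. By Parseval's identity,
$$\Big\|\sum_lc_lT_{\rho_l}\phi-\langle\theta,\chi\rangle\Big\|_2\le4D^22^{-D},$$
which is negligible.

**Regression.** Draw $Q=\lceil48n\log(10n)\rceil$ independent sets $R_1,\dots,R_Q$. Let $Y_{jl}$ be a measurement of $\pi(R_j,\rho_l)$ with accuracy $s=\gamma\sqrt{\epsilon k}/(60D^2)$. Then
$$Y_j:=\sum_lc_lY_{jl}=\langle\theta,\chi(R_j)\rangle+\beta_j+\xi_j,$$
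where $\xi_j=\sum_lc_l(Y_{jl}-\mathbb E[Y_{jl}\mid\text{past}])$ and $\mathbb E\beta_j^2$ is negligible. Given $R_1,\dots,R_Q$, the $\xi_j$ are martingale differences with second moments at most $16D^4s^2$.

We use the matrix Chernoff bound [23, Theorem 1.1] in the following form. Suppose independent positive semidefinite $n\times n$ matrices have norm at most $L$, and the mean of their sum is at least $\mu I$. Then their sum is at least $(\mu/2)I$, except with probability $ne^{-\mu/(8L)}$.

If $|R|\le2qn$, then $\|\chi(R)\|_2^2\le3n$. The opposite event has negligible probability, and $\|\chi(R)\|_2^2\le n/q$ always. Therefore $\mathbb E[\chi\chi^\top\mathbf 1\{|R|\le2qn\}]\succeq I/2$. It follows that $\sum_j\chi(R_j)\chi(R_j)^\top\succeq(Q/4)I$ with probability at least $0.9$.

On this event, each coordinate $\hat\theta_i$ of the least-squares estimate is a combination of the $Y_j$ whose squared coefficients sum to at most $4/Q$. Its mean squared error, restricted to the event, is at most
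$$\frac8Q\Big(16D^4s^2+\sum_j\mathbb E\beta_j^2\Big)\le\frac{p\gamma^2}{10}.$$
By (2) and $e^p-1\ge p$, we obtain $\partial_iF(y)$ within $\gamma$ with probability at least $0.8$, given the past. Repeat $O(\Lambda)$ times and take coordinatewise medians. ∎

### C. One Phase

**Lemma 7.** *In $\tilde O(H/v)$ expected rounds, the agent finds $S\in\mathcal S$ and a number $\hat f$ such that, except with negligible probability,*
$$f(S)\ge(1-1/e)f^*-9\epsilon v,\qquad|\hat f-f(S)|\le\epsilon v .$$

*Proof.* If $k<C_1\Lambda$, run the greedy algorithm and estimate each of its at most $nk$ values within $\gamma$. Each step gains at least $(f^*-f(\text{current set}))/k-2\gamma$. The final set therefore satisfies
$$f(S)\ge\big(1-(1-1/k)^k\big)f^*-2\epsilon v.\tag{3}$$
Since $k$ is logarithmic, Lemma 5 gives the required bound on the number of rounds.

Otherwise, start from $x=p\mathbf 1$ and go through the thresholds $\lambda=v,(1-\epsilon)v,\dots$ that are at least $\gamma$. At each threshold set $A=\Omega$, and repeat the following until $A$ is empty.

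1. Use Lemma 6 to compute $g$ with $\|g-\nabla F((1+\epsilon)x)\|_\infty\le\gamma$.
2. Remove from $A$ every $i$ with $g_i<\lambda$.
3. Multiply $x_i$ by $1+\epsilon$ for each $i\in A$. If now $\|x\|_1>(1-2\epsilon)k$, end the whole procedure.

Every point used, including the final $x$, has norm at most $(1-\epsilon)k$. An element that survives $j$ passes satisfies $p(1+\epsilon)^j\le k$. There are thus $O(\Lambda^2)$ gradient estimates, and they take $\tilde O(H/v)$ expected rounds.

At threshold $\lambda$, every $i$ satisfies $\partial_iF((1+\epsilon)x)\le\lambda/(1-\epsilon)+\gamma$. This is immediate at the first threshold. Later it holds because $i$ was removed at the preceding threshold and $x$ has only grown. By (1),
$$k(\lambda-\gamma)\ge f^*-F(x)-3\epsilon v=:\Phi(x).$$

Suppose a step moves from $x$ to $x'$ and adds mass $d$. Since $x'\le(1+\epsilon)x$, it raises $F$ by at least $(\lambda-\gamma)d$. Hence $\Phi(x')\le(1-d/k)\Phi(x)$.

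If the procedure ends in step 3, the total added mass is at least $(1-3\epsilon)k$. Then $\Phi(x)\le e^{-1+3\epsilon}f^*$. If it ends because the thresholds run out, all derivatives at $(1+\epsilon)x$ are at most $3\gamma$, and (1) gives $F(x)\ge f^*-4\epsilon v$. In both cases,
$$F(x)\ge(1-1/e)f^*-6\epsilon v .$$

Finally, draw $O(\Lambda)$ copies of $S_x$, replacing oversized sets by $\emptyset$. The value of each copy lies in $[0,v]$ and has mean at least $F(x)-\epsilon v/2$. It is therefore at least $F(x)-\epsilon v$ with probability at least $\epsilon/2$. Estimate all these values within $\epsilon v$, and return the set with the largest estimate. ∎

### D. The Full Algorithm

Run Lemma 7 for $v=1,1/2,1/4,\dots$ while $v\ge1/T$.

If a phase returns $\hat f\ge v/5$, play its set $S$ forever. In that case $f^*\ge v/6$, so $f(S)\ge(1-1/e-54\epsilon)f^*\ge\alpha f^*$. No further regret is incurred.

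Otherwise $(1-1/e)f^*\le v/5+10\epsilon v$. This gives $f^*\le v/2$, so the next guess is valid. If the guesses run out, then $f^*<1/T$ and arbitrary play costs at most $1$ in total.

Each round of a phase with a valid guess costs at most $v$. There are at most $J$ phases, and their failure probabilities are negligible. Hence $\mathbb E\,\mathcal R^+_\alpha=\tilde O(H)$. ∎

For Remark 2, use the greedy branch for every $k$, with $\epsilon=1/(100k)$. As in [8], we use the slack in the greedy ratio: $1-(1-1/k)^k\ge1-1/e+1/(8k)$. Together with (3) and $v\le6f^*$, it shows that the committed set has value at least $(1-1/e)f^*$. A phase makes at most $nk$ estimates, each taking $\tilde O((k^4+k^2\nu)/v)$ expected rounds.

## Appendix F. Proof of Theorem 3(b)

Put $c=\alpha/100$, $\zeta=\sqrt{2\log(n/c)}$ and $\beta=\zeta/(2c)$. Assume $n\ge2k/c$. For $O\subseteq\Omega$ and $z\in[-\zeta,\zeta]^\Omega$, let
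$$f_{O,z}(S)=\min\Big\{1,\;c+\frac ck\sum_{i\in S}\Big(1+\frac{z_i+\beta\,\mathbf 1\{i\in O\}}{\zeta}\Big)\Big\}.$$
This function is monotone and submodular. For the normalized class, change its value at $\emptyset$ to $0$, which preserves both properties.

On feasible sets the minimum is inactive, and $f_{O,z}(S)\le3c+|S\cap O|/(2k)$. If $|O|=k$, then $f^*\ge1/2$. Let $O$ be a uniform $k$-set, and let $\hat S$ be the action played in a uniformly random round. It suffices to prove
$$\mathbb E|\hat S\cap O|\le5ck,\tag{4}$$
because then $\mathbb E\,\mathcal R_\alpha\ge(\alpha/2-5.5c)T\ge\alpha T/3$.

**Lemma 8.** *Let $P_O$ be the law of an experiment that outputs a set $\hat S$ of size at most $k$. Suppose that for every $O'$ of size $k-1$,*
$$\kappa(O'):=\sum_{i\notin O'}\mathrm{KL}\big(P_{O'}\,\|\,P_{O'\cup\{i\}}\big)\le c^2n .$$
*Then $\mathbb E|\hat S\cap O|\le2ck$ for a uniform $k$-set $O$.*

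*Proof.* Generate $O$ by adding a uniform element $i\notin O'$ to a uniform $(k-1)$-set $O'$. Then $\mathbb E|\hat S\cap O|/k=\mathbb P(i\in\hat S)$. There are $n'\ge n/2$ choices of $i$. By Pinsker's and Jensen's inequalities, this probability is at most $k/n'+\sqrt{c^2n/(2n')}\le2c$. ∎

**Lemma 9.** *Suppose that $z'\sim N(\beta\mathbf 1_O,I)$ under $P_O$. The experiment observes $\langle a_j,z'\rangle+\sigma\xi_j$ for a bounded number of adaptively chosen vectors $a_j$, where $\sigma\ge0$ and the $\xi_j$ are fresh standard normal variables. Then*
$$\kappa(O')\le\frac{\beta^2}2\,\mathbb E_{O'}\sum_j\min\{1,\|a_j\|_2/\sigma\},$$
*where the minimum is read as $1$ when $\sigma=0$.*

*Proof.* Condition on the experiment's random bits. Given a history, the posteriors under $O'$ and $O'\cup\{i\}$ are Gaussian with a common covariance $\Sigma\preceq I$, and their means differ by $\beta\Sigma e_i$. Indeed, this holds initially, and an observation in direction $a$ multiplies both $\Sigma$ and the difference of means on the left by
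$$I-\frac{\Sigma aa^\top}{a^\top\Sigma a+\sigma^2}.$$

Put $u=a^\top\Sigma a\le\|a\|_2^2$. The two laws of the next observation have variance $u+\sigma^2$, and their means differ by $\beta(\Sigma a)_i$. Summed over $i$, their divergences are at most
$$\frac{\beta^2\|\Sigma a\|_2^2}{2(u+\sigma^2)}\le\frac{\beta^2u}{2(u+\sigma^2)}\le\frac{\beta^2}2\min\{1,\|a\|_2/\sigma\}.$$
If $u+\sigma^2=0$, then $\Sigma a=0$, so the two laws coincide and no update occurs. The chain rule completes the proof. ∎

**The term $nk$.** Take $z=0$, Bernoulli rewards and no delay. Means of nonempty feasible sets lie in $[c,2/3]$. A round therefore contributes at most $3/(4ck^2)$ to the divergence for each $i\in S_t$, and nothing for other $i$. Thus $\kappa(O')\le T/(ck)$, and Lemma 8 gives (4) for $T\le c^3nk$.

**The term $n\sqrt k\,\nu$.** In the five cases where this term appears, the functions $f_{O,z}$ satisfy Assumption 1. Suppose $\nu\ge3J/c$, and let $\mathsf B$ be the batch agent of Lemma 4. Abort it before it exceeds $KT/c$ plays. Let it output a uniformly chosen simulated action, or $\emptyset$ if it aborts.

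Apply Lemma 4 with $\ell\equiv1$ and use Markov's inequality. For each $f_{O,z}$, the output of $\mathsf B$ agrees with $\hat S$ except with probability $c+1/T\le2c$.

Now draw $z\sim N(0,I)$ and put $z'=z+\beta\mathbf 1_O$. Answer $\mathsf B$ using the affine formula for $f_{O,z}$, even if $z\notin[-\zeta,\zeta]^\Omega$. Conditioning on $z\in[-\zeta,\zeta]^\Omega$ changes the experiment by at most $ne^{-\zeta^2/2}=c$ in total variation.

A list of $m$ sets then returns a known constant plus $\langle a,z'\rangle+\nu\xi$, where
$$a=\frac c{k\zeta}\sum_{S\text{ in the list}}\mathbf 1_S,\qquad\|a\|_2\le\frac m{\sqrt k}.$$
Lemma 9 gives
$$\kappa(O')\le\frac{\beta^2KT}{2c\sqrt k\,\nu}.$$
This is at most $c^2n$ when $T\le n\sqrt k\,\nu/(C'\log^{9/2}(nT))$, for a suitable $C'$ depending on $\alpha$. Lemma 8 and the two approximation errors give (4), since $2c+2c+c=5c$.

If $\nu<3J/c$, this range of $T$ is contained in $T\le c^3nk$ once $C'$ is large enough.

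**The term $n\nu$.** For the normalized class under ADV, use deterministic rewards. Deliver the reward of round $t$ at the first multiple of $\nu$ that is at least $t$. The agent receives at most $T/\nu$ exact linear measurements of $z'$. Lemma 9 with $\sigma=0$ gives $\kappa(O')\le\beta^2T/(2\nu)$. With the same truncation of $z$, we obtain (4) for $T\le2c^2n\nu/\beta^2$.

One of the two terms of $H$ is at least $H/2$, so part (b) follows.

It remains to deduce the lower bound on $V_M$. Let $T_1=\lfloor\min\{T,H/(C\log^{9/2}(nT))\}\rfloor$. If $T_1\ge C$, apply (b) to the first $T_1$ rounds. Later rounds cannot decrease $\mathcal R^+_\alpha$. If $T_1<C$, the first round alone has expected regret at least $\alpha/3$, by Lemma 8 with $\kappa=0$. In both cases $V_M(T,\nu)=\tilde\Omega(\min\{T,H\})$. ∎
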